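\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={6.7in,9.5in},centering]{geometry}
\usepackage{hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\md}{\,\mathrm d}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Convexity of Optimal Two-Material Membranes\\ in Convex Planar Domains under Uniform Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how given materials should be arranged in a uniformly loaded
membrane so that its energy is least. The domain is bounded and convex.
We assume that its torsion function and the material coefficients are at
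most one, which guarantees that an optimal design exists. For two
materials in the plane, we prove that the stiffer material occupies a
convex set whose boundary is smooth and has positive curvature. This
holds although the displacement need not be quasiconcave. As a
consequence, the optimal set satisfies a quadratic energy inequality and
a Lipschitz estimate with respect to the parameters. With three or more
materials, we show that all the interfaces other than the innermost one
can be non-convex.
\end{abstract}

\begin{description}
\item[Key Words:] Shape optimization, Convexity, Two-phase free boundary,
Rearrangements of functions, Stability.
\item[Mathematics Subject Classification:] 49Q10, 35R35, 35J61, 35B50.
\end{description}

\section{Introduction}

Let $D\subset\RR^N$ be a bounded convex domain. For $g\in L^\infty(D)$
with $g\ge0$, let $u_g$ solve
\begin{equation}\label{eq:state}
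\begin{cases}
-\Delta u+g(x)u=1&\text{in }D,\\
u=0&\text{on }\partial D.
\end{cases}
\end{equation}
When $N=2$, this is the displacement of a clamped membrane under a
uniform load. The value $g(x)$ records the material placed at $x$, and we
call a material stiffer when this value is larger. Given $0\le g_0\le1$,
let $\mathcal R(g_0)$ be the class of functions equimeasurable with
$g_0$. The design problem is
\begin{equation}\label{eq:design}
\inf_{g\in\mathcal R(g_0)}\Phi(g),\qquad \Phi(g):=\int_Du_g\md x .
\end{equation}
Denote by $T$ the torsion function of $D$, so that $-\Delta T=1$ in $D$
and $T=0$ on $\partial D$. Emamizadeh, Farjudian, Liu and
Marras~\cite{EFLM} proved that, on a smooth domain, \eqref{eq:design} has
a unique solution, and that this solution is a non-decreasing function of
its own displacement. They allow general loads. For the uniform load,
their hypothesis reads:
\begin{center}
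\fbox{\quad{\bf A1:}\ \ $T\le1$ in $D$.\quad}
\end{center}
It holds, for instance, when $D$ has width at most $2\sqrt2$.

What does the optimal design look like? In a ball the materials form
concentric shells~\cite[Theorem~3.7]{EFLM}. In a general domain the
optimality condition does not say whether the stiff region is connected,
or whether its boundary has singular points. We settle these questions
for two materials in convex planar domains.

\subsection{Approach and contributions}

Let $N=2$, assume {\bf A1}, and let $g_0$ take two values
$0\le\beta<\alpha\le1$. Our main result, Theorem~\ref{thm:main}, states
that the stiffer material occupies a convex set $K=\{u>c\}$, and that
$\partial K$ is a smooth curve of positive curvature on which
$\nabla u\ne0$. The proportion of the materials is arbitrary, and no
symmetry or smoothness of $D$ is required. Theorem~\ref{thm:stability}
deduces quantitative stability of $K$.

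The usual way to prove such a statement is to show that $u$ is
quasiconcave, that is, that all its superlevel sets are convex. Here this
is false. Theorem~\ref{thm:counter} gives convex domains in which some
level curves below $\partial K$ are not convex. It also shows that
convexity of all interfaces fails for every list of three or more
materials.

We therefore need an inequality which allows non-convex level curves
outside $K$ and excludes them at the interface. Put $v=c-u$. The
optimality condition becomes $\Delta v=h(v)$, where $h$ jumps at $0$.
Consider
\[
S=|\nabla v|^2-2\int_0^vh(t)\md t .
\]
We prove that $\log S$ is superharmonic in each phase wherever $S>0$. The
function $Q=-S^2\Delta\log S/h(v)$ extends continuously across
$\partial K$, and there it is a positive multiple of the curvature. It
obeys a strong minimum principle in both phases. At a point of
$\partial K$ with zero curvature, its two normal derivatives would
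coincide, and Hopf's lemma rules this out. A deformation from a disk
completes the argument. The proof applies to a class of discontinuous
nonlinearities (Theorem~\ref{thm:general}).

\subsection{Related work}

The two-material problem with $\beta=0$ was studied by Henrot and
Maillot~\cite{HM}. In~\cite{EFLM} its optimality condition is written as
a problem of obstacle type, and a theorem of Shahgholian~\cite{Sh} is
invoked. That theorem bounds the second derivatives of the solution. It
does not exclude critical points on the interface.

The study of convex level sets goes back to Makar-Limanov~\cite{ML}; see
\cite{Ka,Ke} and the survey~\cite{Zs}. For $-\Delta u=\phi(u)$ with
H\"older continuous $\phi\ge0$ and primitive $F$, Borrelli, Mosconi and
Squassina~\cite{BMS} prove that $\int^uF^{-1/2}$ is concave when
$\sqrt F$ is concave and $F/\phi$ is convex. Convexity of the coincidence
set in one-phase problems of obstacle type was proved in the plane by
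Friedman and Phillips~\cite{FP} and by Dolbeault and Monneau~\cite{DM}.
Problems with several layers, or with a discontinuous nonlinearity, have
been treated in convex rings~\cite{AHPS,Be}. These results do not cover
the two-phase problem considered here.

Several ingredients of our proof come from this literature. Inside $K$,
the function $Q$ is of the type used in~\cite{ML,APP}. Our structure
condition is the condition on $F/\phi$ from~\cite{BMS}, with the
primitive based at the level of the interface. The deformation method is
that of~\cite{CF,KL}, and the nodal argument in Lemma~\ref{lem:nodal}
follows Cabr\'e and Chanillo~\cite{CC}. The new steps are the use of $Q$
in the outer phase, where its sign does not express convexity, and the
passage across the interface.

Solutions in convex domains that are not quasiconcave were constructed by
Wang~\cite{Wa}, by Hamel, Nadirashvili and Sire~\cite{HNS}, and by
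Zhang~\cite{Zh}. We use long domains and one-dimensional profiles, as
in~\cite{Wa,Zh}. In our example the loss of convexity is caused by the
appearance of the stiffest phase.

\subsection{Structure of the paper}

\begin{itemize}
\item Section~\ref{sec:prelim} collects basic facts about monotone
semilinear equations and optimal designs.
\item Section~\ref{sec:convex} proves the convexity theorem for the
semilinear equation.
\item Section~\ref{sec:shape} applies it to two materials and derives the
stability estimates.
\item Section~\ref{sec:counter} contains the examples.
\item Section~\ref{sec:identity} contains the computation behind
Lemma~\ref{lem:identity}.
\item Section~\ref{sec:end} lists what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Convergence of convex domains is meant in the Hausdorff distance. A
domain is \emph{uniformly convex} if it is bounded and convex and its
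boundary is $C^\infty$ with positive principal curvatures. Every bounded
convex domain is a limit of such domains, from inside and from outside.
We use the maximum principles and elliptic estimates of~\cite{GT} freely.

\begin{definition}
Let $c>0$. A function $h:\RR\to[0,\infty)$ is \emph{admissible} if it is
non-decreasing, $h(0-)>0$, and $h$ is locally Lipschitz apart from
finitely many jumps, all located in $[0,c)$. We write
$H(t)=\int_0^th(s)\md s$.
\end{definition}

For admissible $h$, we consider the problem
\begin{equation}\label{eq:v}
\Delta v=h(v)\quad\text{a.e.\ in }D,\qquad v=c\quad\text{on }\partial D .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $D\subset\RR^N$ be a bounded convex domain.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:v} has a unique solution
$v\in(c+H^1_0(D))\cap C(\overline D)$. It belongs to
$W^{2,r}_{\rm loc}(D)$ for all $r<\infty$. Moreover, $v<c$ and $h(v)>0$
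in $D$, and every level set of $v$ has measure zero.
\item Let $v_1,v_2$ be the solutions for the data $(h_1,c_1)$ and
$(h_2,c_2)$. If $h_1\ge h_2-\eta$ on the range of $v_2$, where
$\eta\ge0$, then $v_1-v_2\le(c_1-c_2)^++\eta T$.
\item The solution decreases when $D$ is enlarged. If $D_j\to D$, then
the solutions, extended by $c$, converge uniformly and in
$C^{1,1/2}_{\rm loc}(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any solution is subharmonic, so we may replace $h$ by $h(c)$ on
$(c,\infty)$. The minimizer of the convex functional
$\int_D(\frac12|\nabla v|^2+H(v))\md x$ on $c+H^1_0(D)$ satisfies
$h(v-)\le\Delta v\le h(v+)$. Comparing $T$ with the torsion function of a
slab, we get
\begin{equation}\label{eq:barrier}
0\le c-v\le h(c)T\le h(c)\operatorname{diam}(D)\operatorname{dist}(\cdot,\partial D).
\end{equation}
The strong maximum principle gives $v<c$. Suppose that $h$ vanishes
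somewhere, and let $t_*<0$ be its largest zero. The set $\{v<t_*\}$ is
empty, because $v$ is harmonic there. Since
$\Delta(v-t_*)\le C(v-t_*)$, we have $v>t_*$. Thus $\Delta v>0$ almost
everywhere. On the other hand, $\Delta v=0$ almost everywhere on a level
set~\cite[Lemma~7.7]{GT}. Hence level sets are null, and \eqref{eq:v}
holds.

In (ii), the function $v_1-v_2-\eta T$ is subharmonic where it exceeds
$(c_1-c_2)^+$. This proves (ii) and uniqueness. The same comparison on the
intersection of two domains, together with \eqref{eq:barrier} and
interior estimates, proves (iii).
\end{proof}

The optimality condition of~\cite{EFLM} is also sufficient, and we use it
in the following form.

\begin{lemma}\label{lem:optimal}
Let $0\le\alpha_1<\dots<\alpha_n$ and $0<c_2<\dots<c_n=c<1/\alpha_n$. Put
$c_1=-\infty$, $c_{n+1}=\infty$, and
\[
\psi(s)=\alpha_j\ \text{ for }c_j<s\le c_{j+1},\qquad
\phi(s)=(1-s\psi(s))^+,\qquad h(t)=\phi(c-t).
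\]
Let $v$ solve \eqref{eq:v}, and set $u=c-v$ and $g=\psi(u)$. Then
$u=u_g$,
\begin{equation}\label{eq:gap}
\Phi(\tilde g)-\Phi(g)\ge\int_D(g-\tilde g)u^2\md x\ge0
\qquad\text{for all }\tilde g\in\mathcal R(g),
\end{equation}
and $g$ is the unique minimizer of $\Phi$ in $\mathcal R(g)$.
\end{lemma}

\begin{proof}
The function $h$ is admissible. Since $h(v)>0$, we have $-\Delta u=1-gu$.
Now
\[
\Phi(\tilde g)=\max_{w\in H^1_0(D)}\int_D\bigl(2w-|\nabla w|^2-\tilde gw^2\bigr)\md x ,
\]
and the choice $w=u$ gives the first inequality in \eqref{eq:gap}. The
second is the Hardy--Littlewood inequality. If $\Phi(\tilde g)=\Phi(g)$,
then $u$ attains the maximum above. So $u=u_{\tilde g}$, and
$\tilde g=g$ because $u>0$.
\end{proof}

We also need the following theorem of Hartman and Wintner~\cite{HW}.

\begin{lemma}\label{lem:HW}
Let $z\not\equiv0$ solve $\Delta z=V(x)z$ in a planar domain, with $V$
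smooth. If $z$ and $\nabla z$ vanish at $x_0$, then
$z(x)=p(x-x_0)+o(|x-x_0|^m)$, where $p\ne0$ is a homogeneous harmonic
polynomial of degree $m\ge2$.
\end{lemma}

\section{Convexity of the interface}\label{sec:convex}

In this section $N=2$, and $h$ is admissible. Let $J=\{h>0\}$, which is
an open interval containing $[0,\infty)$. We assume:
\begin{description}
\item[H1:] The restrictions of $h$ to $J\cap(-\infty,0)$ and to
$(0,\infty)$ are $C^\infty$ up to $0$.
\item[H2:] The function $R:=2H/h$ is concave on $J$.
\end{description}
Thus $h$ may jump at $0$, by any amount. Note that $R(t)$ has the sign of
$t$, and that $R$ is $C^1$ with $R'(0)=2$.

\begin{theorem}\label{thm:general}
Let $D\subset\RR^2$ be a bounded convex domain, and let $h$ be admissible
and satisfy {\bf H1} and {\bf H2}. Let $v$ solve \eqref{eq:v}, and
suppose that $K:=\{v<0\}$ is not empty. Then:
\begin{enumerate}[(i)]
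\item $K$ is convex and $\{v=0\}=\partial K$;
\item $\partial K$ is a $C^\infty$ curve of positive curvature, on which
$\nabla v\ne0$;
\item $\sqrt{-v}$ has negative definite Hessian in $K$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of the section.

\subsection{Regularity}

Where $\nabla v\neq0$, we write $\tau=(-v_y,v_x)/|\nabla v|$ for the unit
tangent to the level curve. The Hessian of $v$ may jump across $\{v=0\}$,
but its action on $\tau$ does not.

\begin{lemma}\label{lem:reg}
Suppose that $v(x_0)=0$ and $\nabla v(x_0)\ne0$. Near $x_0$, the curve
$\{v=0\}$ is $C^\infty$, the function $v$ is $C^\infty$ up to this curve
from each side, and $D^2v\,\tau$ extends continuously across it. If $v_j$
solve the same equation and $v_j\to v$ uniformly near $x_0$, then
$D^2v_j\,\tau_j\to D^2v\,\tau$ uniformly near $x_0$.
\end{lemma}

\begin{proof}
We use the partial hodograph transform~\cite{KN}. We may assume that
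$v_y>0$ near $x_0$. Define $\varphi$ by $v(x,\varphi(x,t))=t$. Then
$\varphi\in W^{2,r}\cap C^{1,1/2}$ and
$\nabla v=(-\varphi_x,1)/\varphi_t$. The equation becomes
\[
\partial_x\Bigl(\frac{\varphi_x}{\varphi_t}\Bigr)
-\partial_t\Bigl(\frac{1+\varphi_x^2}{2\varphi_t^2}\Bigr)=-h(t).
\]
The left side is the divergence of $\nabla L(\nabla\varphi)$, where
$L(\xi,\zeta)=(1+\xi^2)/(2\zeta)$ has positive definite Hessian for
$\zeta>0$. The right side does not depend on $x$. Hence the difference
quotients of $\varphi$ in $x$ solve homogeneous uniformly elliptic
equations in divergence form with $C^{1/2}$ coefficients. By
\cite[Theorem~8.32]{GT}, $\varphi_x\in C^{1,1/2}$. Repeating the argument
gives $\partial_x^m\varphi\in C^{1,1/2}$ for every $m$.

So $\{v=0\}$ is smooth, and boundary Schauder theory applies on each
side. The vector
\[
D^2v\,\tau=-(1+\varphi_x^2)^{-1/2}\,\partial_x\bigl[(-\varphi_x,1)/\varphi_t\bigr]
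\]
involves only $\nabla\varphi$ and $\nabla\varphi_x$, so it is H\"older
continuous. All these estimates are uniform in $j$, and the last
assertion follows by compactness.
\end{proof}

\begin{lemma}\label{lem:nondeg}
If $K$ is non-empty and convex, then $\nabla v\ne0$ on $\partial K$.
\end{lemma}

\begin{proof}
Suppose that $0\in\partial K$ and $\nabla v(0)=0$. As $r\downarrow0$, the
sets $K/r$ increase to an open sector. In suitable polar coordinates it
is $\Gamma=\{|\theta|<\theta_0\}$, with $0<\theta_0\le\pi/2$. We have
$v\ge0$ outside $\Gamma$.

Fix $\overline{B}_{r_0}\subset D$, and let $M(r)=\sup_{B_r}|v|$. We claim
that $M(r)\le Cr^2$. If not, let $r_j$ maximize $M(r)/r^2$ on
$[1/j,r_0]$. Then $r_j\to0$ and $M(r_j)/r_j^2\to\infty$. The functions
$w_j=v(r_j\,\cdot)/M(r_j)$ satisfy
\[
\sup_{B_1}|w_j|=1,\qquad
\sup_{B_\rho}|w_j|\le\rho^2\quad(1\le\rho\le r_0/r_j),\qquad
\|\Delta w_j\|_\infty\to0 .
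\]
They vanish at $0$ together with their gradients. So a subsequence
converges in $C^1_{\rm loc}$ to a non-zero homogeneous harmonic
polynomial of degree two. Such a polynomial cannot be non-negative on a
half-plane. This proves the claim.

Consequently, along a sequence $r\to0$, the functions $v(r\,\cdot)/r^2$
converge in $C^1_{\rm loc}(\RR^2)$ to some $w$. With $a=h(0-)$ and
$b=h(0+)$, we have
\[
\Delta w=a\chi_\Gamma+b\chi_{\Gamma^c},\qquad|w(x)|\le C|x|^2,\qquad
w\le0\text{ in }\Gamma,\qquad w\ge0\text{ in }\Gamma^c .
\]
Since $a>0$, the strong maximum principle gives $w<0$ in $\Gamma$. If
$\theta_0=\pi/2$, Hopf's lemma contradicts $\nabla w(0)=0$. If $a=b$,
then $w$ is a homogeneous quadratic polynomial. It is therefore negative
on $-\Gamma\subset\Gamma^c$, which is again a contradiction.

In the remaining case, $\mu:=(a-b)\sin2\theta_0\ne0$. The function
$A(r)=\int_0^{2\pi}w(r,\theta)\cos2\theta\md\theta$ solves
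$A''+A'/r-4A/r^2=\mu$. Hence
$A=\frac\mu4r^2\log r+C_1r^2+C_2r^{-2}$, which is incompatible with
$|A|\le Cr^2$.
\end{proof}

\subsection{An auxiliary function}

From now on $h$, $H$, $R$ and their derivatives are evaluated at $v$. Set
\begin{equation}\label{eq:Q}
S=|\nabla v|^2-2H,\qquad
Q=4\bigl(v_y^2v_{xx}-2v_xv_yv_{xy}+v_x^2v_{yy}-R\det D^2v\bigr).
\end{equation}
Initially $Q$ is defined on $\{v\ne0\}$. Where $\nabla v\ne0$, we have
$\det D^2v=hv_{\tau\tau}-|D^2v\,\tau|^2$, and therefore
\begin{equation}\label{eq:Qframe}
Q=4S\,v_{\tau\tau}+4R\,|D^2v\,\tau|^2 .
\end{equation}
Here $v_{\tau\tau}=\tau\cdot D^2v\,\tau=\kappa|\nabla v|$, where $\kappa$
is the curvature of the level curve. By Lemma~\ref{lem:reg}, $Q$ extends
continuously to the points of $\{v=0\}$ where $\nabla v\ne0$, and
\begin{equation}\label{eq:Qkappa}
Q=4|\nabla v|^3\kappa\qquad\text{at such points.}
\end{equation}
Where $v>0$, the last term in \eqref{eq:Qframe} allows $Q>0$ to hold with
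$\kappa<0$.

\begin{lemma}\label{lem:identity}
Let $k=h'/h$.
\begin{enumerate}[(i)]
\item In $\{v\ne0\}$ we have $hQ=|\nabla S|^2-S\Delta S$ and
\begin{equation}\label{eq:identity}
(S^2+RQ)\bigl(\Delta Q-h'Q-R''|\nabla S|^2\bigr)
=R\bigl(|\nabla Q|^2+2kS\,\nabla S\cdot\nabla Q-k^2R|\nabla S|^2Q\bigr).
\end{equation}
\item At a point where $v=0$ and $\nabla v=(p,0)$ with $p>0$, the
one-sided derivatives from either side satisfy $Q_x=4p^2v_{xyy}$.
\end{enumerate}
\end{lemma}

The proof is a computation, given in Section~\ref{sec:identity}. Suppose
that $Q(x_0)=0$, $S(x_0)>0$, and $Q\ge0$ near $x_0$. Then $S^2+RQ$ is
bounded away from zero near $x_0$. Since $R''\le0$, identity
\eqref{eq:identity} gives
\begin{equation}\label{eq:super}
\Delta Q\le C(|\nabla Q|+Q)\qquad\text{in }\{v\ne0\},\text{ near }x_0 .
\end{equation}
By Lemma~\ref{lem:reg}, this is valid also when $v(x_0)=0$.

\begin{proposition}\label{prop:strict}
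Suppose that $K$ is non-empty and convex, and that $Q\ge0$ in a
neighborhood of $\overline K$. Then $Q>0$ on $\overline K$.
\end{proposition}

\begin{proof}
We have $S>0$ in $K$ because $H<0$ there, and $S>0$ on $\partial K$ by
Lemma~\ref{lem:nondeg}. By \eqref{eq:super} and the strong maximum
principle, either $Q>0$ in $K$ or $Q\equiv0$ in $K$. In the second case,
\eqref{eq:Qkappa} shows that the smooth closed curve $\partial K$ has
zero curvature everywhere, which is impossible.

Suppose that $Q(x_0)=0$ with $x_0\in\partial K$. Choose coordinates with
$x_0=0$ and $\nabla v(0)=(p,0)$, $p>0$. Near $0$ we have
$K=\{x<\sigma(y)\}$, and \eqref{eq:Qkappa} gives
$\sigma(0)=\sigma'(0)=\sigma''(0)=0$. Hence, from either side,
\[
v_{xyy}(0)=\frac{\mathrm d^2}{\mathrm dy^2}\,v_x(\sigma(y),y)\Big|_{y=0}.
\]
The right side is the same for the two sides, because $v$ is $C^1$. By
Lemma~\ref{lem:identity}(ii), the two one-sided values of $Q_x(0)$ agree.
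The inner value is negative, by \eqref{eq:super} and Hopf's lemma. The
outer value is non-negative, because $Q\ge0=Q(0)$ outside $K$. This is a
contradiction.
\end{proof}

To use this proposition we must control $Q$ outside $K$, up to the
boundary of $\{S>0\}$. The next lemma will give $Q>0$ where $S=0$.

\begin{lemma}\label{lem:nodal}
Let $D$ be uniformly convex. Suppose that $K$ is convex and that $v>0$ in
$D\setminus\overline K$. If $x_0\in D\setminus\overline K$ and $e$ is a
unit vector with $e\cdot\nabla v(x_0)=0$, then $D^2v(x_0)e\ne0$.
\end{lemma}

\begin{proof}
Let $z=e\cdot\nabla v\in C(\overline D)$. Since $h$ is non-decreasing,
the positive and negative parts of $v(\cdot+te)-v$ are subharmonic.
Dividing by $t$ and letting $t\downarrow0$, we see that $z^+$ and $z^-$
are subharmonic in $D$. So each component of $\{z>0\}$ has a boundary
point on $\partial D$ at which $z>0$. By Hopf's lemma, $\nabla v$ is a
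positive multiple of the outer normal on $\partial D$. Thus $z>0$ on
exactly one open arc of $\partial D$, and $\{z>0\}\cap D$ is connected.
Likewise, $\{z<0\}\cap D$ is connected.

In the connected set $D\setminus\overline K$ we have $\Delta z=h'(v)z$
and $z\not\equiv0$. Suppose that $\nabla z(x_0)=0$. By
Lemma~\ref{lem:HW}, there are four short segments issuing from $x_0$ on
which $z$ has alternating signs. Join the two positive segments within
$\{z>0\}$. This produces a Jordan curve through $x_0$ on which $z\ge0$
and which separates the two negative segments. That contradicts the
connectedness of $\{z<0\}\cap D$.
\end{proof}

\subsection{Deformation of the domain}

Fix $h$ and $c$. We call a uniformly convex domain $D$ \emph{good} if the
solution of \eqref{eq:v} has the following properties:
\begin{description}
\item[G1:] $K$ is non-empty and convex.
\item[G2:] $\nabla v\ne0$ on $\overline D\setminus K$.
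\item[G3:] $Q>0$ on $\{x\in\overline D:S(x)\ge0\}$.
\end{description}

\begin{lemma}\label{lem:limit}
Let $D_j$ be good, and let $D_j\to D$, where $D$ is any bounded convex
domain with $K\ne\emptyset$. Then $K$ is convex, $\nabla v\ne0$ on
$\partial K$, and $v>0$ in $D\setminus\overline K$. Moreover, $Q\ge0$ on
$\{S>0\}$ and $Q>0$ on $\overline K$.
\end{lemma}

\begin{proof}
Any two closed disks in $K$ lie in $K_j$ for large $j$. Hence $v\le0$ on
their convex hull. The strong maximum principle gives $v<0$ in the
interior of this hull, so $K$ is convex. By Lemma~\ref{lem:nondeg},
$\nabla v\ne0$ on $\partial K$. In particular, $v>0$ in an outer collar of
$\partial K$.

Suppose that $v(x_1)=0$ for some $x_1\notin\overline K$. Choose a
neighborhood $U\Subset D$ of $\overline K$ with $v>0$ on $\partial U$ and
$x_1\notin\overline U$. For large $j$, the connected set $K_j$ meets $U$
and misses $\partial U$, so $K_j\subset U$. Also
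$v_j(x_1)<\min_{\partial U}v_j<c$. Then $v_j$ has an interior minimum in
$D_j\setminus\overline U$, contrary to {\bf G2}.

Now Lemma~\ref{lem:reg} and interior estimates show that $Q_j\to Q$
locally uniformly in $D$. Thus $Q\ge0$ on $\{S>0\}$. This set is a
neighborhood of $\overline K$, and Proposition~\ref{prop:strict} applies.
\end{proof}

\begin{proposition}\label{prop:good}
Every uniformly convex domain $D$ with $K\ne\emptyset$ is good.
\end{proposition}

\begin{proof}
Let $B\supset D$ be a disk, and let $D_s=(1-s)B+sD$ for $0\le s\le1$.
These domains are uniformly convex and depend smoothly on $s$. They
contain $D$, so $K_s\ne\emptyset$ by Lemma~\ref{lem:basic}(iii). We show
that the set of $s$ for which $D_s$ is good contains $0$, is open, and is
closed. In the last two steps, $s_j\to s$, and quantities without an
index refer to $D_s$.

\emph{The disk is good.} The solution is radial, and
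$v_r=r^{-1}\int_0^r\rho\,h(v(\rho))\md\rho>0$ for $r>0$. This gives
{\bf G1} and {\bf G2}. Since $h$ is non-decreasing, $v_r/r\le h(v)/2$. So
$v_{rr}\ge h(v)/2$, and $D^2v$ is positive definite on $\{v\neq0\}$.
Property {\bf G3} follows from \eqref{eq:Q} where $v<0$, and from
\eqref{eq:Qframe} where $v\ge0$.

\emph{Openness.} Let $D_s$ be good. If $x_j\in\overline{D}_{s_j}$ and
$x_j\to x$, then the values of $v_j$, $\nabla v_j$, $S_j$ and $Q_j$ at
$x_j$ converge to those of $v$, $\nabla v$, $S$ and $Q$ at $x$. This
follows from Lemma~\ref{lem:reg} if $v(x)=0$, and from interior or
boundary Schauder estimates otherwise. By compactness, {\bf G2} and
{\bf G3} hold for large $j$. Since $0$ is a regular value of $v$ and
$\{v=0\}=\partial K$, the set $\{v_j=0\}$ is a single simple closed curve
close to $\partial K$. It bounds $K_j$, and it has positive curvature by
{\bf G3} and \eqref{eq:Qkappa}. This gives {\bf G1}.

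\emph{Closedness.} Let $D_{s_j}$ be good. Lemma~\ref{lem:limit} gives
{\bf G1} and allows us to use Lemma~\ref{lem:nodal}. By the latter, a
critical point of $v$ in $D_s\setminus\overline K$ would be
non-degenerate. Then $v_j$ would have a critical point nearby, at a
positive level, contrary to {\bf G2} for $D_{s_j}$. As $\nabla v\neq0$ on
$\partial K$ and on $\partial D_s$, property {\bf G2} holds.

We already know that $Q>0$ on $\overline K$. On
$\partial D_s\cap\{S\ge0\}$ we have $v_{\tau\tau}>0$ and $R>0$, so $Q>0$
by \eqref{eq:Qframe}. At a point of $D_s\setminus\overline K$ where
$S=0$, Lemma~\ref{lem:nodal} gives $Q=4R|D^2v\,\tau|^2>0$. Thus $Q>0$ on
the boundary of every component of
$\{S>0\}\cap(D_s\setminus\overline K)$. Inside such a component $Q\ge0$,
and hence $Q>0$ by \eqref{eq:super} and the strong maximum principle.
This proves {\bf G3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
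Approximate $D$ from outside by uniformly convex domains. They are good,
by Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:good}. Assertions
(i) and (ii) follow from Lemmas~\ref{lem:limit} and~\ref{lem:reg} and
from \eqref{eq:Qkappa}.

In $K$, the matrix $A=D^2v-R^{-1}\nabla v\otimes\nabla v$ has trace
$-S/R>0$ and determinant $-Q/(4R)>0$. So it is positive definite.
Concavity of $R$ gives $R(v)\le2v<0$, and therefore
\[
-2\sqrt{-v}\;D^2\sqrt{-v}=D^2v-\frac{\nabla v\otimes\nabla v}{2v}\ge A>0 .\qedhere
\]
\end{proof}

\section{Shape optimization}\label{sec:shape}

For $E\subset D$, write $g_E=\alpha\chi_E+\beta\chi_{D\setminus E}$. With
two materials, \eqref{eq:design} becomes
\begin{equation}\label{eq:shape}
\inf_{|E|=\gamma}\Phi(g_E).
\end{equation}

\subsection{Convexity of the optimal set}

\begin{theorem}\label{thm:main}
Let $D\subset\RR^2$ be a bounded convex domain satisfying {\bf A1}. Let
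$0\le\beta<\alpha\le1$ and $0<\gamma<|D|$. Up to null sets,
\eqref{eq:shape} has a unique solution $K$. It has the form $K=\{u>c\}$,
where $u=u_{g_K}$ and $0<c<1$, and:
\begin{enumerate}[(i)]
\item $K$ is convex;
\item $\partial K=\{u=c\}$ is a $C^\infty$ curve of positive curvature,
on which $\nabla u\ne0$;
\item $\sqrt{u-c}$ has negative definite Hessian in $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<c<1$, apply Lemma~\ref{lem:optimal} with $n=2$. The nonlinearity
is
\begin{equation}\label{eq:hc}
h_c(t)=\begin{cases}(1-\alpha c+\alpha t)^+,&t<0,\\ 1-\beta c+\beta t,&t\ge0.\end{cases}
\end{equation}
Let $v_c$ be the solution of \eqref{eq:v}, and let $K_c=\{v_c<0\}$. By
that lemma, $K_c$ is the unique optimal set of area $|K_c|$.

By Lemma~\ref{lem:basic}(ii), the map $c\mapsto v_c$ is continuous in the
uniform norm. Since $\{v_c=0\}$ is null, $|K_c|$ is continuous in $c$.
The maximum principle gives $u_\alpha\le c-v_c\le T$, where $u_\alpha>0$
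solves \eqref{eq:state} with $g\equiv\alpha$. Hence $|K_c|\to|D|$ as
$c\to0$. Also $|K_c|\le|\{T>c\}|\to0$ as $c\to1$, by {\bf A1} and because
$\{T=1\}$ is null. So $|K_c|=\gamma$ for some $c\in(0,1)$.

The function $h_c$ satisfies {\bf H1}. On the two sides of $0$ in $J$, a
direct calculation gives
\[
R'(t)=1+\Bigl(\frac{h_c(0\pm)}{h_c(t)}\Bigr)^2\qquad(\pm t>0).
\]
Thus $R'$ is non-increasing on each side, and both its limits at $0$
equal $2$. So {\bf H2} holds, and Theorem~\ref{thm:general} completes the
proof.
\end{proof}

\begin{remark}
The assumptions {\bf A1} and $\alpha\le1$ serve only to reach every area
$\gamma$ with a threshold $c<1/\alpha$. For any bounded convex
$D\subset\RR^2$, any $0\le\beta<\alpha$ and any $0<c<1/\alpha$, the same
proof shows that $K_c$, if non-empty, is the unique optimal set of its
area and satisfies (i)--(iii).
\end{remark}

\subsection{Stability with respect to the parameters}

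In~\cite[Theorem~4.7]{EFLM} the optimal set is shown to depend
continuously on $\alpha$, in measure, when $\beta>0$. In our setting, the
absence of critical points on the interface gives a rate. Part (i) below
is an instance of the quantitative bathtub principle; compare~\cite{MR}.

\begin{theorem}\label{thm:stability}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant
$C=C(D,\alpha,\beta,\gamma)$ with the following properties.
\begin{enumerate}[(i)]
\item For every measurable $E\subset D$ with $|E|=\gamma$,
\[
|E\triangle K|^2\le C\bigl(\Phi(g_E)-\Phi(g_K)\bigr).
\]
\item If $K'$ is the optimal set for $0\le\beta'<\alpha'\le1$ and
$0<\gamma'<|D|$, then
\[
|K'\triangle K|\le|\gamma'-\gamma|+C\bigl(|\alpha'-\alpha|+|\beta'-\beta|\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $0$ is a regular value of $v=c-u$, there is $M$ such that
$|\{|v|\le t\}|\le Mt$ for all $t\ge0$. Hence
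$\int_A|v|\md x\ge|A|^2/(2M)$ for every measurable $A\subset D$. By
\eqref{eq:gap} and $|E|=|K|$,
\[
\Phi(g_E)-\Phi(g_K)\ge(\alpha-\beta)\int_{E\triangle K}|u^2-c^2|\md x
\ge\frac{(\alpha-\beta)c}{2M}\,|E\triangle K|^2 .
\]

For (ii), put $\eta=|\alpha'-\alpha|+|\beta'-\beta|$. Let $\tilde v$ be
the solution with coefficients $\alpha',\beta'$ and the original
threshold $c$, and let $\tilde K=\{\tilde v<0\}$. Both $v$ and $\tilde v$
take values in $[c-1,c]$, where the two nonlinearities differ by at most
$\eta$. Lemma~\ref{lem:basic}(ii) gives $|\tilde v-v|\le\eta$, so
$|\tilde K\triangle K|\le M\eta$. The function \eqref{eq:hc} is
non-increasing in $c$, so the same lemma shows that $\tilde K$ and $K'$
are nested. Therefore
$|K'\triangle\tilde K|=\bigl|\gamma'-|\tilde K|\bigr|\le|\gamma'-\gamma|+M\eta$,
and (ii) follows.
\end{proof}

\section{Lower level sets and more than two materials}\label{sec:counter}

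\begin{theorem}\label{thm:counter}
Let $N\ge2$, $n\ge2$ and $0\le\alpha_1<\dots<\alpha_n\le1$. There are a
uniformly convex domain $D\subset\RR^N$ satisfying {\bf A1} and a
function $g_0$ whose values are exactly $\alpha_1,\dots,\alpha_n$, each
on a set of positive measure, such that the solution $\hat g$ of
\eqref{eq:design} has the following properties.
\begin{enumerate}[(i)]
\item The displacement $u_{\hat g}$ is not quasiconcave.
\item For $2\le j\le n-1$, the set $\{\hat g\ge\alpha_j\}$ does not agree
almost everywhere with a convex set.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<c_2<\dots<c_n=c<1/4$, and let $\psi$ and $\phi$ be as in
Lemma~\ref{lem:optimal}. Let $t$ range over the finite set consisting of
$c_2/2$ and the numbers $c_j$ with $2\le j\le n-1$. Note that $0<t<c$.

\emph{Step 1: one-dimensional profiles.} Let $F(s)=\int_0^s\phi$. Since
$1/2\le\phi\le1$ on $[0,1/2]$, the function $\rho=1/(\phi\circ F^{-1})$
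is defined on $[0,1/4]$. It is non-decreasing, takes values in $[1,2]$,
and has a jump of some size $\lambda>0$ at $e_*=F(c)<1/4$.

For $0<e<1/4$, let $U_e$ be the even solution of $-U''=\phi(U)$ with
$0<U(0)<1/2$ and $\frac12U'^2+F(U)=e$. Its first positive zero is
\[
\ell(e)=\int_0^e\frac{\rho(\sigma)\md\sigma}{\sqrt{2(e-\sigma)}}
=\sqrt{\frac e2}\int_0^1\frac{\rho(e\sigma)}{\sqrt{1-\sigma}}\md\sigma<\sqrt2 .
\]
This function is continuous and strictly increasing. Let $e(\ell)$ be its
inverse, and let $\ell_*=\ell(e_*)$. The function
$\rho-\lambda\chi_{\{\sigma>e_*\}}$ is still positive and non-decreasing,
so its contribution to $\ell(e)$ increases with $e$. Hence
\begin{equation}\label{eq:sqrt}
\ell(e)-\ell_*\ge\lambda\sqrt{2(e-e_*)}\qquad(e\ge e_*).
\end{equation}

For $\ell\ge\ell_*$, the interval $\{U_{e(\ell)}>t\}$ has half-length
\[
Y_t(\ell)=\ell-d_t(e(\ell)),\qquad
d_t(e)=\int_0^{F(t)}\frac{\rho(\sigma)\md\sigma}{\sqrt{2(e-\sigma)}} .
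\]
Since $F(t)<e_*$, the function $d_t$ is smooth and strictly decreasing on
$[e_*,1/4)$. By \eqref{eq:sqrt}, the right derivative of $Y_t$ at
$\ell_*$ equals $1$. But every chord of its graph starting at $\ell_*$
has slope greater than $1$. So $Y_t$ is not concave.

Fix $\ell_*<\ell_1<\bar\ell$ in the range of $\ell(\cdot)$. For each $t$
we can now choose points $(\ell_*,y_*)$ and $(\ell_1,y_1)$ with
$y_*,y_1>0$, slightly below the graph of $Y_t$, such that some point
$(\ell_0,y_0)$ of the segment between them lies above the graph. Then
$0<y_0<\ell_0$, and
\begin{equation}\label{eq:defect}
U_{e(\ell_*)}(y_*)>t,\qquad U_{e(\ell_0)}(y_0)<t,\qquad U_{e(\ell_1)}(y_1)>t .
\end{equation}
Also $U_{e(\ell_1)}(0)>c$.

\emph{Step 2: long domains.} Let
$D_L=\{(x',x_N):|x'|/L+|x_N|<\bar\ell\}$. This domain is convex, and its
torsion function is at most $\bar\ell^2/2<1$. Let $u_L$ be the function
given by Lemma~\ref{lem:optimal}, so that $-\Delta u_L=\phi(u_L)$ and
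$0\le u_L\le1$. Put $X_L(\ell,y)=(L(\bar\ell-\ell),0,\dots,0,y)$. We
claim that
\begin{equation}\label{eq:thin}
u_L(X_L(\ell,y))\to U_{e(\ell)}(y)\quad\text{as }L\to\infty,
\qquad\text{if }|y|<\ell<\bar\ell .
\end{equation}

Move the origin to $X_L(\ell,0)$. Fix a small $\delta>0$ and a large $r$.
For large $L$, within the cylinder $\{|x_i|<r,\ i<N\}$, the domain $D_L$
lies between the slabs $\{|x_N|<\ell-\delta\}$ and
$\{|x_N|<\ell+\delta\}$. The function
\[
\omega(x)=\frac{2\cos(x_N/2)}{\cosh(r/2)}\sum_{i<N}\cosh(x_i/2)
\]
is harmonic. For $|x_N|\le\sqrt2$ it is positive, and it is at least $1$
on the side of the cylinder. Since $\phi$ is non-increasing, comparison
gives
\[
U_{e(\ell-\delta)}(x_N)-\omega(x)\le u_L(x)\le U_{e(\ell+\delta)}(x_N)+\omega(x)
\]
in the part of the cylinder where $|x_N|<\ell-\delta$. Evaluate at
$x'=0$, and let $L\to\infty$, then $r\to\infty$, then $\delta\to0$. This
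proves \eqref{eq:thin}.

\emph{Step 3: conclusion.} The map $X_L$ is affine. By \eqref{eq:defect}
and \eqref{eq:thin}, we can fix $L$ so that $\max u_L>c$ and, for each
$t$, we have $u_L>t$ at two points and $u_L<t$ at a point between them.
By Lemma~\ref{lem:basic}(iii), these finitely many strict inequalities
persist for the solution $u$ on a uniformly convex domain $D\subset D_L$
close to $D_L$. This domain satisfies {\bf A1}.

Set $g_0=\psi(u)$. It takes each value $\alpha_j$ on a set of positive
measure, and $\hat g=g_0$ by Lemma~\ref{lem:optimal}. Since $u$ is
continuous, none of the sets $\{u>t\}$ agrees almost everywhere with a
convex set. As $\{\hat g\ge\alpha_j\}=\{u>c_j\}$, both assertions follow.
\end{proof}

\section{Proof of Lemma~\ref{lem:identity}}\label{sec:identity}

Write $\partial=\partial_x-i\partial_y$ and
$\bar\partial=\partial_x+i\partial_y$, so that
$\partial\bar\partial=\Delta$. Put $P=\partial v$, $W=\partial^2v$ and
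$X=\partial^3v$. The equation gives
\[
\bar\partial P=h,\qquad\bar\partial W=h'P,\qquad\bar\partial X=h''P^2+h'W .
\]
From $Rh=2H$ we get
\begin{equation}\label{eq:R}
R'=2-Rk,\qquad Rk'+2k=Rk^2-R''.
\end{equation}
In this notation,
\[
S=|P|^2-Rh,\qquad Q=2h|P|^2-W\bar P^2-\bar WP^2+R(|W|^2-h^2).
\]
Introduce
\[
G=\partial S=W\bar P-hP,\qquad Z=RW-P^2,\qquad\Xi=X-kPW .
\]
Then $\Delta S=\bar\partial G=|W|^2-h^2$. Expanding the products, we
obtain
\begin{equation}\label{eq:algebra}
hQ=|G|^2-S\Delta S,\qquad|Z|^2=S^2+RQ,\qquad\bar ZP+S\bar P=R\bar G .
\end{equation}
The first of these is the first assertion in (i).

Differentiating $Q$ gives
\begin{equation}\label{eq:dQraw}
\partial Q=X\bar Z+h'P|P|^2+(R'-2)P(|W|^2-h^2)+Rh'(W\bar P-2hP).
\end{equation}
By \eqref{eq:R} and $h'=kh$, the last three terms add up to
\[
k\bigl(hP|P|^2-RP|W|^2-Rh^2P+RhW\bar P\bigr)=-k\bigl(PW\bar Z+SG\bigr).
\]
Hence
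\begin{equation}\label{eq:dQ}
\partial Q=\bar Z\,\Xi-kSG .
\end{equation}
Next, using $h''=k'h+kh'$, we find
\[
\partial Z=(R'-2)PW+RX=R\,\Xi,\qquad
\bar\partial\,\Xi=(h''-kh')P^2-k'|P|^2W=-k'PG .
\]
Apply $\bar\partial$ to \eqref{eq:dQ}, and use \eqref{eq:algebra} and
then \eqref{eq:R}:
\begin{align}
\Delta Q&=R|\Xi|^2-k'(\bar ZP+S\bar P)G-k|G|^2-kS\Delta S\notag\\
&=R|\Xi|^2-(Rk'+2k)|G|^2+h'Q\notag\\
&=R\bigl(|\Xi|^2-k^2|G|^2\bigr)+R''|G|^2+h'Q.\label{eq:lapQ}
\end{align}
Finally, \eqref{eq:dQ} and \eqref{eq:algebra} give
\begin{align*}
(S^2+RQ)\bigl(|\Xi|^2-k^2|G|^2\bigr)
&=|\partial Q+kSG|^2-k^2(S^2+RQ)|G|^2\\
&=|\nabla Q|^2+2kS\,\nabla S\cdot\nabla Q-k^2R|\nabla S|^2Q .
\end{align*}
Together with \eqref{eq:lapQ}, this is \eqref{eq:identity}.

For (ii), Lemma~\ref{lem:reg} shows that \eqref{eq:dQraw} holds up to the
curve $\{v=0\}$ from each side. At the given point $R=0$, $R'=2$ and
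$P=p$, so $\partial Q=p^2(h'p-X)$. We have $h'p=v_{xxx}+v_{xyy}$ and
$\operatorname{Re}X=v_{xxx}-3v_{xyy}$. Taking real parts gives
$Q_x=4p^2v_{xyy}$. \qed

\section{Concluding remarks}\label{sec:end}

For a uniform load on convex planar domains satisfying {\bf A1},
Theorems~\ref{thm:main} and~\ref{thm:counter} show that convexity of all
the interfaces is guaranteed with two materials, and with no larger
number. With two materials, the level $c$ of the interface plays a
special role: the sets $\{u>t\}$ are convex for $t\ge c$, and they can be
non-convex for $t<c$.

We leave two questions open. The first is whether the stiffest material
occupies a convex set when there are three or more materials.
Theorem~\ref{thm:counter} does not concern this set, and a second jump of
$h$ violates {\bf H2}. The second is whether Theorem~\ref{thm:main} holds
for $N\ge3$. Both \eqref{eq:identity} and Lemma~\ref{lem:nodal} are
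specific to the plane.

\end{document}
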